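# A Square-Root Law for Lookahead in Zero-Sum Asymmetric Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted repeated game with one informed player can be played by solving a truncated game at every stage and using only its first move. This paper asks how large the lookahead $N$ of these strategies, due to Li and Shamma, must be when the discount rate $\lambda$ is small. For finite games with payoffs in $[0,1]$, we show that the informed player loses at most $\sqrt{2H(p)}/(N\sqrt\lambda)$, where $H(p)$ is the entropy of the prior. For a fixed number of states, this is the worst-case order of the loss when $1/\sqrt\lambda\le N\ll1/\lambda$. The uninformed player's strategy, in contrast, needs $N\gg1/\lambda$ in the worst case. In the classical example of Aumann and Maschler, as $N\to\infty$ and $\lambda\to0$, the informed player secures asymptotically the fraction $4N^2\lambda/(1+4N^2\lambda)$ of the game value. We also modify both strategies so that their total loss is at most $3\sqrt{H(p)/(2N)}$ for every $\lambda$.

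## I. Introduction

A player who acts on private information gives some of it away. A network operator who favors the better channel, for example, shows an attacker which channel to block. The profit from such an action is collected once, while the damage lasts for the rest of the interaction. A planner who looks only a few stages ahead therefore underprices secrecy, and does so again each time the plan is recomputed.

This paper measures that effect in two-player zero-sum repeated games in which only one player knows the state [1]. For discounted games, Li and Shamma [2], building on [3], gave each player a receding horizon strategy computed by a linear program (LP). The LP is exponential in the lookahead $N$, so it matters how small $N$ can be. For payoffs in $[0,1]$ and discount rate $\lambda$, their explicit bound on the loss is $2(1-\lambda)^{N+1}/\lambda$. The truncation approach was carried to two-sided private information in [4], [5]. The general theory of rolling horizons [6], [7] gives the informed player the better bound $(1-\lambda)^{N+1}$. These estimates tend to zero only if $N\lambda\to\infty$, that is, only if the window covers almost all of the discounted payoff. We ask whether so long a window is needed, and find that the answer differs between the players.

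For the informed player, two things can go wrong. He may keep postponing a useful disclosure, or he may leak his information gradually. We control the first by inserting a nonrevealing stage into an optimal plan. We control the second by the variation of the belief martingale, a tool of Aumann and Maschler [1] that we use in Neyman's entropy form [8]. The result is the bound $\sqrt{2H(p)}/(N\sqrt\lambda)$ of Theorem 5. A window of length $N\gg1/\sqrt\lambda$ thus suffices, although it may cover a vanishing share of the payoff.

For the uninformed player, whose strategy uses De Meyer's dual game [9], the worst-case loss lies between $(1-\lambda)^N/2$ and $(1-\lambda)^N$ (Theorem 6). For both players, the dependence on $\lambda$ can be removed while keeping the same LPs (Theorem 9). Guarantees uniform in $\lambda$ are classical for other strategies [1], [10], so the point there is only that a small change suffices.

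We then prove that the square root is sharp. The main example is the game of Aumann and Maschler with nonrevealing value $p(1-p)$. Mayberry [11] studied its discounted value, and Zamir [12] showed that its $n$-stage error term has order $(\ln n)/n$. We need finer information, namely the amount revealed by a single optimal move. The difficulty is that truncated values are piecewise linear, and a corner can stop revelation altogether. We prove a local limit theorem for their slopes, which shows that, at interior beliefs and for large $N\ll1/\lambda$, the two posteriors are asymptotically $1/(2N)$ apart. This yields the limiting security level (Theorem 15). A one-parameter deformation of the game yields the matching lower bound (Theorem 16). Random walks appear in the solutions of other $2\times2$ games by Heuer [13] and by Domansky and Kreps [14]. The walk used here has transitions that depend on the unknown value function.

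Section II treats general games, one player at a time. Section III contains the case study and the informed player's lower bounds, and Section IV lists open questions.

## II. Receding Horizon Strategies in $\lambda$-Discounted Games

**Notation.** $\Delta(K)$ is the set of probability distributions on a finite set $K$, and $H(p)=-\sum_kp^k\ln p^k$. For $\lambda\in(0,1)$ we write
$$\beta=1-\lambda,\qquad c_m=1-\beta^m,\qquad \Lambda_m=c_m/\lambda=\sum_{t=0}^{m-1}\beta^t .$$

### A. Setup

A game consists of a finite state set $K$, finite action sets $A$ and $B$, payoff matrices $(M^k)_{k\in K}$ with entries in $[0,1]$, and a prior $p\in\Delta(K)$. The state $k$ is drawn once from $p$ and told to player 1 only. At each stage the players choose actions $a_t$ and $b_t$ simultaneously. Actions are announced, but payoffs are not. Player 1 maximizes, and player 2 minimizes, the expectation of $\sum_{t\ge1}\lambda\beta^{t-1}M^k_{a_t,b_t}$.

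The value is $V_\lambda(p)$. The security levels $J^\sigma(p)$ and $J^\tau(p)$ are the worst-case payoffs of a strategy $\sigma$ of player 1 and a strategy $\tau$ of player 2. Let $V_{\lambda,m}$ be the value when the sum stops at $t=m$, and put
$$W_m=V_{\lambda,m}/\lambda,\qquad v_m=V_{\lambda,m}/c_m=W_m/\Lambda_m .$$

A *move* of player 1 is an element $x\in\Delta(A)^K$. It is *nonrevealing* if $x^k$ does not depend on $k$. At belief $p$, a move produces a random posterior $p'$ with mean $p$. Define
$$g(p,x)=\min_{y\in\Delta(B)}\sum_kp^k(x^k)^TM^ky,\qquad \mathbf T_{p,x}(V)=\mathbf E\,V(p'),\qquad \delta(p,x)=\tfrac12\mathbf E\|p'-p\|_1 .$$
Let $u(p)$ be the maximum of $g(p,x)$ over nonrevealing moves.

All strategies of player 1 constructed below ignore player 2's actions. Such a strategy generates beliefs $p_t$, with $p_1=p$, and moves $x_t$. We abbreviate $g_t=g(p_t,x_t)$ and $\delta_t=\delta(p_t,x_t)$.

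**Proposition 1** ([1], [2], [10]). *Such a strategy has security level $\sum_t\lambda\beta^{t-1}\mathbf Eg_t$. The function $W_m$ is the maximum of $\sum_{t\le m}\beta^{t-1}\mathbf Eg_t$ over these strategies. It is concave and piecewise linear, with $W_0=0$ and*
$$W_{m+1}(p)=\max_x\{g(p,x)+\beta\,\mathbf T_{p,x}(W_m)\}.\tag{1}$$

We also use two standard facts [1], [8], [10], with their short proofs.

**Lemma 2.** *(a) $g(p,x)\le u(p)+\delta(p,x)$, and $\sum_t\mathbf E\delta_t^2\le H(p)/2$ for every strategy as above. (b) $V_\lambda\le v_{m+1}\le v_m$ for $m\ge1$.*

*Proof.* The number $\delta(p,x)$ is the total variation distance between the joint law of state and action and the product of its marginals. The product law comes from a nonrevealing move, which gives the first inequality. Pinsker's inequality gives $2\delta(p,x)^2\le H(p)-\mathbf T_{p,x}(H)$, and summing over stages gives the second.

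For (b), suppose $\Lambda_{m-1}v_m\le W_{m-1}$, which is trivial for $m=1$. Then $\beta W_m\le\beta W_{m-1}+\beta^mv_m$. By (1) and concavity, $W_{m+1}\le W_m+\beta^mv_m=\Lambda_{m+1}v_m$. By induction $v_m$ is nonincreasing in $m$, and its limit is $V_\lambda$. ∎

### B. The informed player

Fix a lookahead $N\ge1$. The strategy $\sigma_{\lambda,N}$ of [2] plays, at each belief $p_t$, a maximizer of (1) with $m=N$. All our results hold for every selection of maximizers.

We first show that one more stage is always worth nearly its share of $v_N$. This rules out costly postponement.

**Lemma 3.** *For every $p\in\Delta(K)$,*
$$W_{N+1}(p)-W_N(p)\ge\beta^Nv_N(p)-\frac{\beta^{N-1}}{\Lambda_N}\sqrt{\frac{NH(p)}2}.$$

*Proof.* Take an optimal $N$-stage strategy, so that $W_N(p)=\sum_{t\le N}\beta^{t-1}\mathbf Eg_t$. Just before its stage $j\le N$, insert an optimal nonrevealing move, and then resume the strategy. The inserted stage leaves the belief unchanged and earns $\mathbf Eu(p_j)\ge\mathbf E(g_j-\delta_j)$. The weights of the later stages are multiplied by $\beta$. Hence
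$$W_{N+1}(p)-\beta W_N(p)\ge\lambda\sum_{t<j}\beta^{t-1}\mathbf Eg_t+\beta^{j-1}\mathbf E(g_j-\delta_j).$$
Average over $j$ with the weights $\omega_j=\beta^{N-j}/\Lambda_N$. They sum to one and satisfy $\omega_t+\lambda\sum_{j>t}\omega_j=1/\Lambda_N$. Therefore
$$W_{N+1}(p)-\beta W_N(p)\ge v_N(p)-\frac{\beta^{N-1}}{\Lambda_N}\sum_{j\le N}\mathbf E\delta_j .$$
The last sum is at most $\sqrt{NH(p)/2}$ by Lemma 2 and Cauchy–Schwarz. It remains to subtract $\lambda W_N=(1-\beta^N)v_N$ from both sides. ∎

The next lemma accounts for leakage. The slack $\kappa$ will be used in Section II-D.

**Lemma 4.** *Let $\kappa\ge0$, and suppose that the moves of a strategy $\sigma$ always satisfy*
$$g_t+\beta\,\mathbf T_{p_t,x_t}(W_N)\ge\max\{W_{N+1}(p_t)-\kappa,\ u(p_t)+\beta W_N(p_t)\}.\tag{2}$$
*Then*
$$v_N(p)-J^\sigma(p)\le\kappa+\frac{\beta^{N-1}}{\Lambda_N}\Big(\sqrt{NH(p)/2}+\sum_{t\ge1}\beta^t\,\mathbf E\delta_t\Big).$$

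*Proof.* Multiply the first inequality contained in (2) by $\lambda\beta^{t-1}$, take expectations and sum. This gives
$$J^\sigma(p)\ge\lambda W_N(p)+\sum_t\lambda\beta^{t-1}\mathbf E(W_{N+1}-W_N)(p_t)-\kappa .$$
By Lemma 3 and the concavity of $\sqrt H$,
$$J^\sigma(p)\ge c_Nv_N(p)+\beta^N\sum_t\lambda\beta^{t-1}\mathbf Ev_N(p_t)-\frac{\beta^{N-1}}{\Lambda_N}\sqrt{NH(p)/2}-\kappa.\tag{3}$$
The second inequality in (2) and Lemma 2 give $\beta\Lambda_N\mathbf E[v_N(p_t)-v_N(p_{t+1})]\le\mathbf E\delta_t$. Summation by parts then yields
$$\sum_t\lambda\beta^{t-1}\mathbf Ev_N(p_t)=v_N(p)-\sum_t\beta^t\,\mathbf E[v_N(p_t)-v_N(p_{t+1})]\ge v_N(p)-\frac1{\beta\Lambda_N}\sum_t\beta^t\,\mathbf E\delta_t .$$
Substituting this in (3) proves the lemma. ∎

**Theorem 5.** *In every finite game with payoffs in $[0,1]$, for all $\lambda\in(0,1)$ and $N\ge1$,*
$$V_\lambda(p)-J^{\sigma_{\lambda,N}}(p)\le\frac{\beta^{N-1}}{\Lambda_N}\Big(\sqrt N+\frac1{\sqrt\lambda}\Big)\sqrt{\frac{H(p)}2}\le\frac{\sqrt{2H(p)}}{N\sqrt\lambda}.$$

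*Proof.* The strategy satisfies (2) with $\kappa=0$, because nonrevealing moves are feasible in (1). By Lemma 2 and Cauchy–Schwarz, $\sum_t\beta^t\mathbf E\delta_t\le\sqrt{H(p)/(2\lambda)}$. Since $V_\lambda\le v_N$, Lemma 4 gives the first inequality.

For the second, the AM–GM inequality gives $\Lambda_N\ge N\beta^{(N-1)/2}$. Also $N\lambda\beta^{N-1}\le\lambda\Lambda_N\le1$. Thus
$$\frac{\beta^{N-1}}{\Lambda_N}\Big(\sqrt N+\frac1{\sqrt\lambda}\Big)\le\frac{\sqrt{N\lambda\beta^{N-1}}+1}{N\sqrt\lambda}\le\frac2{N\sqrt\lambda}.\qquad∎$$

### C. The uninformed player

Let $M_a$ be the matrix whose $k$th row is $M^k_{a,:}$. The dual value $\tilde V_{\lambda,m}(w)=\max_{q\in\Delta(K)}\{V_{\lambda,m}(q)+q^Tw\}$ satisfies [2], [9], [10]
$$\tilde V_{\lambda,N+1}(w)=\min_{y\in\Delta(B)}\max_{a\in A}\ \beta\,\tilde V_{\lambda,N}\Big(\frac{w+\lambda M_ay}\beta\Big).\tag{4}$$
Let $\ell_m\in\mathbb R^K$ list, state by state, the worst-case payoffs of a security strategy of player 2 in the $m$-stage game with prior $p$. Then $q^T\ell_m\ge V_{\lambda,m}(q)$ for all $q$, with equality at $q=p$.

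The strategy $\tau_{\lambda,N}$ of [2] starts from the regret $w_1=-\ell_N$. At stage $t$ it plays a minimizer $y_t$ of (4) at $w_t$ and updates
$$w_{t+1}=(w_t+\lambda M_{a_t}y_t)/\beta,\qquad\text{so that}\qquad\beta^tw_{t+1}=w_1+\sum_{i\le t}\lambda\beta^{i-1}M_{a_i}y_i.\tag{5}$$
No square-root law holds for this strategy. The upper bound below adapts the argument of [6].

**Theorem 6.** *For all $\lambda$ and $N$, the supremum of $J^{\tau_{\lambda,N}}(p)-V_\lambda(p)$ over games with payoffs in $[0,1]$ lies between $\beta^N/2$ and $\beta^N$, whichever minimizers are selected.*

*Proof.* By (4),
$$\beta\tilde V_{\lambda,N}(w_{t+1})\le\tilde V_{\lambda,N+1}(w_t)\le\tilde V_{\lambda,N}(w_t)+\lambda\beta^N .$$
Since $\tilde V_{\lambda,N}(w_1)=0$, we get $\beta^tw^k_{t+1}\le\beta^t\tilde V_{\lambda,N}(w_{t+1})\le\beta^N$. By (5), the expected payoff in state $k$ is at most $\ell_N^k+\beta^N$. Hence $J^{\tau_{\lambda,N}}(p)\le V_{\lambda,N}(p)+\beta^N\le V_\lambda(p)+\beta^N$.

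For the lower bound, let player 1 have a single action, let $K=B=\{0,1\}$, and let the payoff be $|k-b|$. Identify distributions with the probability of 1, and take $\frac12<p<1$. Then $V_{\lambda,N}(q)=c_N\min(q,1-q)$, so $(\ell_N^0,\ell_N^1)=(c_N,0)$ and
$$\tilde V_{\lambda,N}(w)=\tfrac12(w^0+w^1)+\tfrac12\max\{c_N,|w^1-w^0|\}.$$
Put $d_t=w_t^1-w_t^0$. Then $d_1=c_N$ and $\beta d_{t+1}=d_t+\lambda(1-2y_t)$, while $w^0_{t+1}+w^1_{t+1}$ does not depend on $y_t$.

Suppose $|d_t|\le c_N$. Since $c_N\le\lambda+\beta c_N$, some $y_t$ gives $|d_{t+1}|\le c_N$, and therefore every minimizer does. Thus $d_t$ is bounded, and (5) forces $\sum_t\lambda\beta^{t-1}y_t=1-\beta^N/2$. The payoff is $1-p+(p-\frac12)\beta^N$, and the value is $1-p$. Let $p\to1$. ∎

### D. A lookahead that does not depend on $\lambda$

The informed player can stop the gradual leakage by refusing small gains. The uninformed player can charge each window only its share of the regret. The resulting algorithms use the LPs of [2], together with one matrix game per stage for $u$.

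**Algorithm 7** (the informed player's strategy $\hat\sigma$).

1. Set $\kappa=\sqrt{H(p)/(2N)}$ and $p_1=p$.
2. At stage $t$, find a maximizer $x$ of (1) at $p_t$ with $m=N$.
3. If $g(p_t,x)>u(p_t)+\kappa$, play $x$. Otherwise play an optimal nonrevealing move.
4. Update the belief by Bayes' rule and return to step 2.

**Algorithm 8** (the uninformed player's strategy $\hat\tau$).

1. Set $w_1=-\ell_{N+1}/c_{N+1}$.
2. At stage $t$, play a minimizer $y_t$ of (4) at $w=c_{N+1}w_t$.
3. Update $w_t$ by (5) and return to step 2.

**Theorem 9.** *In every finite game with payoffs in $[0,1]$, for all $\lambda\in(0,1)$ and $N\ge1$,*
$$J^{\hat\tau}(p)-J^{\hat\sigma}(p)\le3\sqrt{H(p)/(2N)}.$$

*Proof.* When Algorithm 7 rejects $x$, concavity gives $W_{N+1}(p_t)\le u(p_t)+\kappa+\beta W_N(p_t)$. So (2) always holds. By Lemma 2, each $\delta_t$ is either zero or larger than $\kappa$. Hence $\sum_t\mathbf E\delta_t\le H(p)/(2\kappa)=N\kappa$ if $H(p)>0$, and the sum is zero otherwise. Since $\beta^{N-1}/\Lambda_N\le1/N$, Lemma 4 gives $J^{\hat\sigma}(p)\ge v_N(p)-3\kappa$.

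For Algorithm 8, we claim that $q^Tw_t+v_{N+1}(q)\le0$ for all $q$ and $t$. This holds at $t=1$. If it holds at $t$, then $\tilde V_{\lambda,N+1}(c_{N+1}w_t)\le0$. By (4) and $v_N\ge v_{N+1}$,
$$q^T(c_{N+1}w_t+\lambda M_{a_t}y_t)+\beta c_Nv_{N+1}(q)\le0 .$$
Adding $\beta^{N+1}$ times the claim at $t$, and dividing by $\beta$, gives the claim at $t+1$. In particular $w_t\le0$ for all $t$. By (5), $J^{\hat\tau}(p)\le-p^Tw_1=v_{N+1}(p)\le v_N(p)$. ∎

## III. Case Study: The Aumann–Maschler Game

### A. Setup

Let $K=A=B=\{0,1\}$, and identify distributions with the probability of 1. For $\eta\in(0,1]$, define
$$M^k_{a,b}=(k-b)\big(a-\tfrac12\big)+\tfrac\eta2|k-b|.\tag{6}$$
For $\eta=1$ the payoff is 1 if $a=k\ne b$ and 0 otherwise. After exchanging the columns, this is the Aumann–Maschler game with matrices $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. For general $\eta$, adding $(1-\eta)/2$ puts the payoffs in $[0,1]$. This changes neither $\sigma_{\lambda,N}$ nor its loss, so Lemma 2 and Theorem 5 apply.

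The expected payoff of action $a$ at belief $p$ against the mixed action $y$ is
$$r_a(p,y)=(p-y)\big(a-\tfrac12\big)+\tfrac\eta2(p+y-2py).$$
A move at belief $p$ makes player 2 indifferent exactly when it gives action 1 the total probability
$$\alpha(p)=\tfrac12-\eta\big(p-\tfrac12\big).$$
Since $r_a(p,p)=\eta p(1-p)$ for both actions, $u(p)=\eta p(1-p)$.

A heuristic suggests what to expect. Separating the posteriors by $D$ earns $\alpha(1-\alpha)D$ now. If $W_N$ had the curvature of $Nu$, it would cost $N\eta\,\alpha(1-\alpha)D^2$ later, and the best choice would be $D=1/(2\eta N)$. Since $W_N$ is piecewise linear, a proof requires control of its corners.

### B. The dual recursion

Let $\Phi_m(s)=\max_{p\in[0,1]}\{W_m(p)+ps\}$, so that $\Phi_0(s)=\max(s,0)$. The right derivative $F_m$ of $\Phi_m$ is the distribution function of a probability measure $\mu_m$ on $\mathbb R$. The maximizing beliefs form the interval $\partial\Phi_m(s)=[F_m(s-),F_m(s)]$.

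For $m\ge1$ and $s\in\mathbb R$, define $y=y_m(s)$ and two successors $s^0,s^1$ by
$$s^a=\frac{s+a-\frac12-\eta(y-\frac12)}\beta,\qquad y=\beta\int_{s^0}^{s^1}F_{m-1}(z)\,dz.\tag{7}$$
The last expression is the average of $F_{m-1}$ over $[s^0,s^1]$. It lies in $[0,1]$ and is continuous and nonincreasing in $y$, so (7) has a unique solution.

We use bars for the quantities attached to a second point $\bar s$. Let $\bar s>s$. If $\bar s^a\le s^a$, the second equation gives $\bar y\le y$, and the first then gives $\bar s^a>s^a$, a contradiction. Hence
$$\bar y\ge y,\qquad0<\bar s^a-s^a\le(\bar s-s)/\beta.\tag{8}$$
Put $D_m(s)=F_{m-1}(s^1)-F_{m-1}(s^0)$.

**Lemma 10.** *For $m\ge1$, $s\in\mathbb R$ and $a\in\{0,1\}$,*
$$\Phi_m(s)=r_a(0,y)+\beta\Phi_{m-1}(s^a),\tag{9}$$
$$F_m(s)=F_{m-1}(s^0)+\alpha(F_m(s))\,D_m(s).\tag{10}$$
*Moreover, let $p\in\partial\Phi_m(s)$, and let $x$ attain $W_m(p)$ in (1). Every action $a$ of positive probability has its posterior in $\partial\Phi_{m-1}(s^a)$. If $0<y<1$, then action 1 has probability $\alpha(p)$.*

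*Proof.* Since $r_0(0,y)-r_1(0,y)=y$, equation (7) says that the right side of (9) has the same value $\Psi$ for both actions. For any belief $p$ and any move $x$, with random action $a$ and posterior $q_a$,
$$g(p,x)+\beta\mathbf T_{p,x}(W_{m-1})+ps\le\mathbf E\big[r_a(0,y)+\beta\big(W_{m-1}(q_a)+q_as^a\big)\big]\le\Psi.\tag{11}$$
The first inequality is an equality exactly when $y$ is a best response to $x$. The second is an equality exactly when $q_a\in\partial\Phi_{m-1}(s^a)$ almost surely.

Take $q_a=F_{m-1}(s^a)$, and let $p\in[q_0,q_1]$ be the unique solution of $p=q_0+\alpha(p)(q_1-q_0)$. Some move at $p$ produces these posteriors, with probability $\alpha(p)$ for action 1. It gives equality throughout (11), which proves (9) and shows that $p\in\partial\Phi_m(s)$. By (8), this $p$ is right continuous in $s$. It therefore equals $F_m(s)$, which proves (10).

The remaining assertions are the equality conditions in (11), because a completely mixed best response requires indifference. ∎

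The recursion prevents $\mu_m$ from concentrating.

**Lemma 11.** *For all $m\ge0$ and $s\in\mathbb R$, $F_m(s+\beta^m)-F_m(s)\le1/(1+\eta m)$.*

*Proof.* The case $m=0$ is trivial. Assume the bound $d=1/(1+\eta(m-1))$ at level $m-1$. Let $\bar s=s+\beta^m$ and $z_a=F_{m-1}(s^a)-\frac12$. By (8), $\bar s^a-s^a\le\beta^{m-1}\le s^1-s^0$. Hence $\bar z_a\le z_a+d$ and $\bar z_0\le z_1$. Equation (10) reads
$$F_m(s)-\tfrac12=\psi(z_0,z_1):=\frac{z_0+z_1}{2(1+\eta(z_1-z_0))}.$$
The two partial derivatives of $\psi$ have the signs of $1+2\eta z_1$ and $1-2\eta z_0$, respectively. Since $z_1\ge-\frac12$ and $\bar z_0\le\frac12$,
$$F_m(\bar s)-F_m(s)\le\psi(\bar z_0,z_1+d)-\psi(\bar z_0-d,z_1)=\frac d{1+\eta(d+z_1-\bar z_0)}\le\frac d{1+\eta d}.$$
The last expression equals $1/(1+\eta m)$. ∎

### C. A local limit theorem for the slopes

We now consider an arbitrary sequence of parameters $(N,\lambda,\eta)$ with
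$$N\to\infty,\qquad N\lambda\to0,\qquad\eta^2N\to\infty.\tag{12}$$
An accompanying sequence of points $s$ is *interior* if $F_N(s)$ stays bounded away from 0 and 1. A limit proved for all such sequences is automatically uniform over $\{s:F_N(s)\in[\varepsilon,1-\varepsilon]\}$. It also holds uniformly when $N$ is replaced by $m\in[N/2,N]$. Both facts follow by choosing a nearly worst case at each index.

Eventually $\beta^N\ge\frac12$. By Lemma 11, every interval $I$ then satisfies
$$\mu_m(I)\le\frac{1+2|I|}{\eta(m+1)},\qquad0\le m\le N.\tag{13}$$

The *walk from $s$* starts at $s_0=s$. At time $t$, put $\rho_t=F_{N-t}(s_t)$. For $t<N$, put $y_t=y_{N-t}(s_t)$, draw $a_t=1$ with probability $\alpha(\rho_t)$, and move to the successor $s_{t+1}=s_t^{a_t}$. By (10), $\rho_t$ is a martingale. The numbers $\rho_t$, $\rho_{t+1}$ and $y_t$ all lie between $F_{N-t-1}(s_t^0)$ and $F_{N-t-1}(s_t^1)$. So (13) gives
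$$|\rho_{t+1}-\rho_t|+|y_t-\rho_t|=O\Big(\frac1{\eta(N-t)}\Big).\tag{14}$$

We first determine $F_N$ on a coarse scale.

**Lemma 12.** *Under (12), interior points satisfy $s=2\eta\Lambda_N\big(F_N(s)-\frac12\big)+o(\sqrt N)$.*

*Proof.* Let $e_m=\max_p\{W_m(p)-\Lambda_mu(p)\}$. Lemma 2 and the concavity of $u$ give $e_m\le\sqrt m$. By Lemma 10 and (13), a move attaining $W_m(p)$ has $\delta=O(1/(\eta m))$ for $m\le N$. Hence (1) gives $e_m\le e_{m-1}+O(1/(\eta m))$. Using the first bound at $m=\lceil\eta^{-2}\rceil$ and the second afterwards, we get
$$e_N=O\big(\eta^{-1}\ln(\eta^2N)\big)=o(\sqrt N).$$

Put $p=F_N(s)$. Iterating (9) and (7) along the walk from $s$ gives, on every path,
$$W_N(p)=\Phi_N(s)-ps=\sum_{t<N}\beta^tr_{a_t}(p,y_t)+\beta^N\big(\max(s_N,0)-ps_N\big).$$
By direct computation, the conditional mean of $r_{a_t}(p,y_t)$ given the past is
$$u(p)+\eta(\rho_t-p)(y_t-p)\ge u(p)-\eta|y_t-\rho_t| .$$
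Taking expectations and using (14), we obtain
$$\beta^N\min(p,1-p)\,\mathbf E|s_N|\le e_N+O(\ln N).$$
Thus $\mathbf E|s_N|=o(\sqrt N)$. On the other hand, (7), (14) and the martingale property give
$$\beta^N\mathbf Es_N=s-\eta\sum_{t<N}\beta^t\,\mathbf E(\rho_t+y_t-1)=s-2\eta\Lambda_N\big(p-\tfrac12\big)+O(\ln N).\qquad∎$$

A single move depends on $\mu_N$ on an interval of length about one, so we must pass to that scale. Step 1 below adapts the usual coupling of independent random walks [15]. It cannot detect oscillations of period one, because the steps are nearly lattice valued. Steps 2 and 3 remove these oscillations by using the slow drift of two walks toward each other.

**Lemma 13.** *Under (12), for interior $s$ and every compactly supported $C^1$ function $f$,*
$$\eta N\int f(z-s)\,\mu_N(dz)\to\tfrac12\int f(z)\,dz .$$

*Proof.* Let $L_0=N^{1/8}$. For $L\in\{1,L_0\}$ and $N/2\le m\le N$, define
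$$G_m(s)=\frac{\eta m}L\int f\Big(\frac{z-s}L\Big)\mu_m(dz)=-\frac{\eta m}{L^2}\int f'\Big(\frac zL\Big)\big[F_m(s+z)-F_m(s)\big]dz.\tag{15}$$
By (13), $G_m=O(1)$, and its Lipschitz constant is $O(1/L)$. By Fubini's theorem and (13), every interval $I$ satisfies
$$\frac1{|I|}\int_IG_N=\frac{\eta N\mu_N(I)}{|I|}\int f+O\Big(\frac L{|I|}\Big).\tag{16}$$

*Preliminaries.* We show that $G_{N-t}(s_t)$ is nearly a martingale. Let $\bar s=s+z$, and let $a$ equal 1 with probability $\alpha(F_m(s))$. Subtracting (10) at $s$ from (10) at $\bar s$ gives
$$\big(1+\eta D_m(\bar s)\big)\big[F_m(\bar s)-F_m(s)\big]=\mathbf E_a\big[F_{m-1}(\bar s^a)-F_{m-1}(s^a)\big].\tag{17}$$
By (7), (8) and (13),
$$\eta(\bar y-y)=\eta\beta\int_{s^0}^{\bar s^0}\big[F_{m-1}(\zeta+1/\beta)-F_{m-1}(\zeta)\big]d\zeta=O(|z|/N).\tag{18}$$
Hence $\bar s^a=s^a+z+O(|z|/N)$.

Insert (17) in (15), where only $|z|=O(L)$ matters. Replacing $1+\eta D_m(\bar s)$ by 1, and the prefactor $m$ by $m-1$, costs $O(1/N)$. Next replace $\bar s^a$ by $s^a+z$, a displacement of at most $e=O(L/N)$. This changes the integral by at most a constant times
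$$\int_{|z|=O(L)}\big[F_{m-1}(s^a+z+e)-F_{m-1}(s^a+z-e)\big]dz=O\Big(\frac{eL}{\eta N}\Big),$$
and so it also costs $O(1/N)$. Thus $G_m(s)=\mathbf E_aG_{m-1}(s^a)+O(1/N)$, uniformly in $s$.

Now run the walks from $s$ and $\bar s$ together, coupling their actions at each time in any way. For a stopping time $\theta\le N/2$ with $\mathbf E\theta=o(N)$, we conclude that
$$G_N(\bar s)-G_N(s)=\mathbf E\big[G_{N-\theta}(\bar s_\theta)-G_{N-\theta}(s_\theta)\big]+o(1).\tag{19}$$
The distance $d_t=\bar s_t-s_t$ obeys
$$\beta d_{t+1}=d_t+\bar a_t-a_t-\eta(\bar y_t-y_t).\tag{20}$$

Fix $\varepsilon>0$ with $F_N(s)\in[2\varepsilon,1-2\varepsilon]$. Let $\theta_0$ be the first time that $\rho_t\notin[\varepsilon,1-\varepsilon]$ or $t=\lfloor N/2\rfloor$. By (14), the variance of $\rho_{\lfloor N/2\rfloor}$ is $O(1/(\eta^2N))=o(1)$. Doob's inequality shows that $\theta_0=\lfloor N/2\rfloor$ with probability $1-o(1)$.

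*Step 1: the scale $L=L_0$.* By (13), all points within $\sqrt N$ of $s$ are interior. By Lemma 12 we can therefore choose $R$ with $N^{1/4}\le R=o(\sqrt N)$ and
$$\eta N\mu_N((s,s+R])/R\to\tfrac12 .$$
Choose $R'$ with $R=o(R')$ and $R'=o(\sqrt N)$. For $\bar s\in[s,s+R]$, run the two walks independently. Let $\theta$ be the first time that $d_t\notin(2,R')$ or $t=\theta_0$.

Before $\theta$, equations (13), (18) and (20) show that $X=d_{t+1}-d_t$ satisfies $|X|\le2$ and has conditional mean $O(d_t/N)$. Its conditional variance is at least $\varepsilon(1-\varepsilon)$. For $|X|\le d$,
$$\sqrt{d+X}\le\sqrt d+\frac X{2\sqrt d}-\frac{X^2}{24\,d^{3/2}} .$$
Since $d_t^2=o(N)$, the conditional drift of $\sqrt{d_t}$ before $\theta$ is at most $-\gamma(R')^{-3/2}$ for a constant $\gamma>0$. Optional stopping gives
$$\mathbf E\theta=O\big(R^{1/2}(R')^{3/2}\big)=o(N),\qquad\mathbf P(d_\theta\ge R')\le\sqrt{R/R'}=o(1).$$
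So $0\le d_\theta\le2$ with probability $1-o(1)$. By (19) and the Lipschitz bound $O(1/L_0)$, $G_N(\bar s)-G_N(s)\to0$ uniformly in $\bar s\in[s,s+R]$. Then (16) gives $G_N(s)\to\frac12\int f$.

Approximating indicator functions from above and below, we obtain
$$\eta m\,\mu_m((s,s+d])=\big(\tfrac12+o(1)\big)d.\tag{21}$$
This is uniform over $d\in[L_0/2,3L_0]$, $m\in[N/2,N]$ and $F_m(s)\in[\varepsilon,1-\varepsilon]$.

*Step 2: integer shifts.* From now on $L=1$. We claim that $G_N(s+j)-G_N(s)\to0$ for integers $j=O(L_0)$.

Let $p=F_N(s)$, and run the walks from $s$ and $s+j$ for $n=\lfloor N^{1/3}\rfloor$ steps. By (13) and (14), both walks satisfy $\eta|\rho_t-p|+\eta|y_t-p|=O(n/N)$ during this time. Each action sequence is therefore within $O(n^2/N)=o(1)$, in total variation, of independent Bernoulli$(\alpha(p))$ trials. By (7), there is a deterministic number $z^*$ such that, uniformly over paths,
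$$s_n=z^*+\sum_{t<n}a_t+o(1),\qquad\bar s_n=z^*+j+\sum_{t<n}\bar a_t+o(1).$$
Since $\alpha(p)$ is bounded away from 0 and 1, the binomial law and its shift by $j$ are at total variation distance $O(|j|/\sqrt n)=o(1)$. The function $G_{N-n}$ is bounded and Lipschitz, so (19) with $\theta=n$ proves the claim.

*Step 3: fractional shifts.* Let $\bar s-s\in[L_0,2L_0]$. Couple the actions so that they differ with conditional probability $\eta|\bar\rho_t-\rho_t|$. Let $\theta$ be the first time that $t=\theta_0$, or $d_t\notin[L_0/2,3L_0]$, or $d_t$ is within $4L_0/N$ of an integer.

Before $\theta$, equations (21) and (14) show that both $\eta(\bar\rho_t-\rho_t)$ and $\eta(\bar y_t-y_t)$ equal $(\frac12+o(1))d_t/(N-t)$. As $\lambda=o(1/N)$, equation (20) becomes
$$d_{t+1}=d_t+\bar a_t-a_t-\xi_t,\qquad\frac{L_0}{5N}\le\xi_t\le\frac{4L_0}N .$$
Thus the fractional part of $d_t$ decreases by exactly $\xi_t$ at each step before $\theta$. It follows that $\sum_{t<\theta}\xi_t\le1$ and $\theta\le5N/L_0=o(N)$.

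The expected number of times before $\theta$ at which the actions differ is then $O(1)$, so $\mathbf E|d_\theta-d_0|=O(1)$. Consequently, with probability $1-o(1)$, we have $\theta<\theta_0$ and $d_\theta$ is within $o(1)$ of an integer of size $O(L_0)$. Step 2 at level $N-\theta$, the Lipschitz bound and (19) give $G_N(\bar s)-G_N(s)\to0$, uniformly in $\bar s$.

Finally, average over $\bar s\in(s+L_0,s+2L_0]$. Equations (16) and (21) give $G_N(s)\to\frac12\int f$. ∎

### D. The performance of the informed player's strategy

We can now compute how much the strategy reveals at each stage, and what this costs.

**Proposition 14.** *Consider the games (6) under (12).*

*(a) Fix $\varepsilon>0$. Uniformly over beliefs $p\in[\varepsilon,1-\varepsilon]$, every move of $\sigma_{\lambda,N}$ eventually gives action 1 probability $\alpha(p)$, and its posteriors satisfy*
$$q_1-q_0=\frac{1+o(1)}{2\eta N}.$$

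*(b) For a fixed prior $p\in(0,1)$,*
$$J^{\sigma_{\lambda,N}}(p)\le\eta\Big(\frac{4\eta^2N^2\lambda}{1+4\eta^2N^2\lambda}\,p(1-p)+o(1)\Big),$$
*with equality when $\eta=1$.*

*Proof.* (a) Choose $s$ with $p\in\partial\Phi_{N+1}(s)$. By Lemma 10 and (7), both $p$ and $y$ lie in $[F_N(s^0-),F_N(s^1)]$. This interval has length $o(1)$ by (13), so $0<y<1$ and $s^0$ is interior. Lemma 10 gives the probability $\alpha(p)$ and
$$\mu_N((s^0,s^1))\le q_1-q_0\le\mu_N([s^0,s^1]).$$
Since $s^1-s^0\to1$, Lemma 13 shows that both bounds are $(1+o(1))/(2\eta N)$.

(b) Let $p_t$ be the beliefs under $\sigma_{\lambda,N}$. Put $Y_t=p_t(1-p_t)$ and $Q=\sum_t\lambda\beta^{t-1}\mathbf EY_t$. Inequality (2) and concavity give $g_t\ge u(p_t)$, and Lemma 2 gives $g_t\le u(p_t)+\delta_t$. Hence
$$\eta Q\le J^{\sigma_{\lambda,N}}(p)\le\eta Q+\sqrt\lambda,$$
where $\sqrt\lambda=o(\eta)$ by (12).

Let $\theta\le\infty$ be the first stage with $p_t\notin[\varepsilon,1-\varepsilon]$, and put $Q'=\mathbf E\sum_{t<\theta}\lambda\beta^{t-1}Y_t$. Since $Y_t$ is a supermartingale and $Y_\theta\le\varepsilon$ when $\theta<\infty$, we have $0\le Q-Q'\le\varepsilon$.

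Let $Z_t$ be the conditional variance of $p_{t+1}$, so that $Y_{t+1}$ has conditional mean $Y_t-Z_t$. Telescoping gives
$$p(1-p)-\mathbf E\big[\beta^{\theta-1}Y_\theta;\,\theta<\infty\big]=Q'+\mathbf E\sum_{t<\theta}\beta^tZ_t .$$
The subtracted term lies in $[0,\varepsilon]$. By (a), before $\theta$,
$$Z_t=(1+o(1))\frac{\alpha(p_t)(1-\alpha(p_t))}{4\eta^2N^2}.$$
Moreover $\alpha(p_t)(1-\alpha(p_t))\ge Y_t$, with equality when $\eta=1$. So the right side of the telescoped identity is at least
$$Q'\Big(1+\frac{1+o(1)}{4\eta^2N^2\lambda}\Big),$$
again with equality when $\eta=1$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

In the classical game, this determines the entire transition at $N\approx1/\sqrt\lambda$.

**Theorem 15.** *Consider the Aumann–Maschler game, which is (6) with $\eta=1$, with a fixed prior $p\in(0,1)$. As $N\to\infty$ and $\lambda\to0$ at arbitrary relative rates, $V_\lambda(p)\to p(1-p)$ and*
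$$J^{\sigma_{\lambda,N}}(p)=\frac{4N^2\lambda}{1+4N^2\lambda}\,p(1-p)+o(1).$$
*In this limit, the loss vanishes if and only if $N\sqrt\lambda\to\infty$. If $N\sqrt\lambda\to0$, the security level tends to zero, the value under full disclosure.*

*Proof.* Lemma 2 and the concavity of $u$ give $u\le V_\lambda\le u+\sqrt\lambda$. By passing to subsequences, we may assume that $N^2\lambda$ either tends to infinity or is bounded. In the first case the formula follows from Theorem 5. In the second case (12) holds, and it follows from Proposition 14(b). ∎

The assumption $N\to\infty$ cannot be dropped. Take $N=1$, $p=\frac12$ and $\lambda<\frac12$. The response $y=\frac12$ shows that $g(p,x)\le\frac14+\frac12\delta(p,x)$. Since $W_1(q)=\min(q,1-q)$, we also have $\mathbf T_{p,x}(W_1)=\frac12-\delta(p,x)$. So $\sigma_{\lambda,1}$ never reveals anything and secures $\frac14$. For small $\lambda$, a longer lookahead can thus be far worse than the shortest one.

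Finally, tuning $\eta$ shows that the rate in Theorem 5 is sharp.

**Theorem 16.** *There is a constant $c>0$ with the following property. Whenever $1/c\le N\le c/\lambda$, some game with $|K|=|A|=|B|=2$, payoffs in $[0,1]$ and the uniform prior satisfies, for every selection of maximizers,*
$$V_\lambda(p)-J^{\sigma_{\lambda,N}}(p)\ge\frac1{25}\min\Big\{1,\frac1{N\sqrt\lambda}\Big\}.$$

*Proof.* Use the game (6), shifted into $[0,1]$, with $\eta=\min\{1,1/(N\sqrt\lambda)\}$. If no $c$ works, the inequality fails along a sequence with $N\to\infty$ and $N\lambda\to0$. Along it $\eta^2N=\min\{N,1/(N\lambda)\}\to\infty$, so (12) holds. Also $\eta^2N^2\lambda\le1$. For the unshifted payoffs, Proposition 14(b) gives $J^{\sigma_{\lambda,N}}(\frac12)\le\eta(\frac15+o(1))$, while $V_\lambda(\frac12)\ge u(\frac12)=\eta/4$. The loss is at least $\eta(\frac1{20}-o(1))$, a contradiction. ∎

## IV. Future Work

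For a fixed number of states, Theorems 5 and 16 determine the informed player's worst-case loss up to a constant factor when $1\ll N\ll1/\lambda$. We have not shown that the factor $\sqrt{H(p)}$ is needed for large state sets, or that the first bound of Theorem 5 is sharp when $N\ge1/\lambda$. It would also be of interest to extend the exact law of Theorem 15 to other games with a strictly concave nonrevealing value, and to find the critical lookahead when both players hold private information.
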